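# When decodable means clusterable: K-means against the Bayes rule for many Gaussian subclasses, with a sharp whitening threshold and a label-free certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear probe can read subclasses that K-means cannot find. We bound this gap for the population K-means optimum with $K$ equally likely Gaussian subclasses, in any dimension and for any arrangement of the means. Let $\lambda$ be the largest noise variance and $\Delta$ the smallest distance between means. For spherical noise and $\Delta^2\gg\lambda\log\log K$, the majority-label error of K-means is at most the Bayes error at noise variance $(1+o(1))\lambda$, plus $o(1)$. The Bayes error need not be small. Non-spherical noise costs a further factor of at most two against the same spherical benchmark.

For a common covariance, K-means after whitening has accuracy at least $\Phi\big(\sqrt{K\kappa_{\min}}-\Phi^{-1}(1-1/K)\big)-o(1)$ as $K\to\infty$, where $\kappa_{\min}$ is the smallest squared canonical correlation with the label. No supervised classifier has a better worst case. Without whitening, the worst-case ratio of nuisance variance to between-subclass variance that K-means tolerates is asymptotic to $K/(2\log K)$. Two further results allow arbitrary weights and covariances: a label-free bound on cluster impurity when subclasses have unimodal projections, and recovery of every log-concave subclass when the overlap is small.

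**Keywords** subclass discovery · K-means · whitening · Bayes error · Gaussian isoperimetry · label-free diagnostics

## 1 Introduction

An analyst who has only coarse labels must find subclasses by clustering. A probe trained on fine labels shows how much a representation knows about them. How much of that knowledge can clustering reach?

Oban (2026) answers for two equally likely Gaussian subclasses. A nuisance direction of large variance captures two-means, and whitening restores the Bayes split, provably so when the subclasses overlap heavily. The proof reduces the problem to one dimension. The main experiments have more subclasses, where no such reduction is available.

Having many subclasses also creates a new difficulty. By fitting pure noise of variance $\lambda$, a set of $K$ centres can lower the distortion by nearly $2\lambda\log K$. Existing guarantees overcome this by requiring squared distances of at least a large multiple of $\lambda\log K$, and at that separation the Bayes error is already negligible. They do not say whether clustering breaks down before decoding does.

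We show that the ability to fit noise costs K-means very little. At an optimum, almost every observation has a centre about as close as its own subclass mean. For an observation that the nearest-mean rule classifies with a small margin, that centre almost always lies near the correct mean. Neither statement requires locating the optimum.

**A mechanism.** For equally likely Gaussian subclasses with $\Delta^2\gg\lambda\log\log K$, K-means is comparable to a supervised classifier that faces the largest noise variance in every direction (Theorem 1).

**A remedy with a sharp threshold.** Under a common covariance, whitening makes this benchmark affine invariant (Corollary 1). As $K\to\infty$, whitened K-means and the Bayes rule have the same worst-case accuracy at each level of linear decodability, throughout the passage from accuracy zero to accuracy one (Theorem 2). Corollary 2 gives the crossover without whitening.

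**A certificate.** If subclasses have unimodal projections, the whitened K-means gain bounds the disagreement between a partition and the unseen labels (Proposition 1). The same calculation shows that whitened K-means finds every log-concave subclass, however rare, when the overlap is at most a small multiple of $1/\log^2K$ (Theorem 3).

We do not prove exact Bayes optimality for a fixed $K\ge3$. After whitening, Theorem 1 is informative only for large $K$, and small $K$ is covered only by the small-overlap result. Table 1 lists the results.

**Table 1.** Formal results and their status.

| Result | Statement in brief | Assumptions on subclasses | Status |
|---|---|---|---|
| Lemma 1 | optimal centres are rarely much farther than the true mean | Gaussian, equal weights | new |
| Theorem 1 | K-means error against the Bayes error | Gaussian, equal weights | new |
| Corollary 1 | affine-invariant form | also a common covariance | new |
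| Theorem 2 | whitened K-means is minimax | as above, $K\to\infty$ | new |
| Corollary 2 | crossover at $K/(2\log K)$ | as above, $K\to\infty$ | new |
| Proposition 1 | the gain certifies purity | unimodal projections | adapted (Hartigan 1978) |
| Theorem 3 | every subclass is recovered | log-concave, small overlap | new |

## 2 Related work

**K-means on mixtures.** Sharp error exponents are known for Lloyd's algorithm and spectral clustering on well-separated mixtures (Lu and Zhou 2016; Löffler et al 2021). For exact K-means with growing $K$, Even et al (2024) obtain recovery under a separation condition that includes $\Delta^2\gtrsim\lambda\log K$. Mixon et al (2017) study the bias of K-means centres, and Kearns et al (1997) relate distortion to likelihood and partition entropy. Exact optima are hard to identify even for a single Gaussian; see Gou and Long (2026) for three centres and Mulgund (2026) for centres of equal norm. Theorem 1 concerns populations rather than samples. It reaches separations far below $\sqrt{\lambda\log K}$ and compares K-means with a Bayes error computed from the given means.

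**Whitening.** Brubaker and Vempala (2008) give an affine-invariant algorithm for Gaussian mixtures whose overlap is polynomially small in $1/K$ and in the smallest weight. The closest work is Davis et al (2021). They obtain optimal error rates for whitened K-means at high signal-to-noise ratio, with a common covariance and components satisfying a transportation inequality. Theorem 2 identifies the threshold as $K$ grows, including its constant and critical window. Theorem 3 needs neither a common covariance nor a lower bound on the weights.

**Validation without labels.** The two-means variance ratio is a classical test statistic for the presence of clusters (Hartigan 1978). Meilă (2018) certifies that all partitions of comparable cost are close to a given one, whereas Proposition 1 concerns closeness to the hidden labels. Its regression viewpoint is that of discriminative clustering (Bach and Harchaoui 2007).

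**Tools.** Combining a change of measure with the enlargement of disjoint decoding regions comes from strong converses in information theory (Ahlswede et al 1976). We use this idea in Lemma A.4.

## 3 Setting and two notions of access

Fix one coarse class. The feature $X\in\mathbb R^d$ is centred, with non-singular covariance $\Sigma_T$. The fine label $Z\in\{1,\dots,K\}$, $K\ge2$, has weights $w_z>0$. Write
$$m_z=\mathbb E[X\mid Z=z],\qquad B=\sum_z w_zm_zm_z^\top,\qquad \Delta=\min_{y\ne z}\|m_y-m_z\|.$$
Whitening replaces $X$ by $\Sigma_T^{-1/2}X$. In the *Gaussian model*, $w_z=1/K$ and $X\mid Z=z\sim\mathcal N(m_z,\Sigma_z)$ with each $\Sigma_z$ non-singular.

**Decodability.** Let $e_B(\Gamma)$ be the Bayes error of the equal-weight mixture of the laws $\mathcal N(m_z,\Gamma)$. A linear probe attains it, and it is non-decreasing in $\Gamma$ in the semidefinite order. Let $\kappa_{\max}$ and $\kappa_{\min}$ be the first and the $(K-1)$th largest eigenvalues of $\Sigma_T^{-1}B$, with $\kappa_{\min}=0$ if $d<K-1$. These are the largest and smallest values of $R^2$ when a non-constant function of $Z$ is regressed on $X$. We call $1-\kappa_{\min}$ the *overlap*.

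**Clusterability.** A codebook $\mathcal C$ is a set of at most $K$ centres, and $c(X)$ is the centre nearest to $X$. Its distortion is $D(\mathcal C)=\mathbb E\|X-c(X)\|^2$, and the minimum distortion is $D^*$. The *majority-label error* is
$$e(\mathcal C)=\min_{\ell:\mathcal C\to\{1,\dots,K\}}P\big(\ell(c(X))\ne Z\big).$$
The *matched error* $\bar e(\mathcal C)\ge e(\mathcal C)$ is the same minimum over injective maps $\ell$. A partition with cell index $J$ has *gain* $G(J)=\mathbb E\|\mathbb E[X\mid J]\|^2$.

Throughout, $\Phi$ is the standard normal distribution function, $L_K=\log\log(16K)$, and $C$ is an absolute constant that may change between occurrences.

## 4 Theory

### 4.1 K-means against the Bayes rule

**Theorem 1 (Comparison with the Bayes error).** *In the Gaussian model, suppose $\Delta>0$ and $(1-\kappa)\lambda I\preceq\Sigma_z\preceq\lambda I$ for all $z$, where $0\le\kappa<1$. Let $D(\mathcal C)\le D^*+\beta\lambda$. Then for every $\eta\in(0,1]$,*
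$$e(\mathcal C)\le(1+\kappa)\,e_B\big((1+\eta)^2\lambda I\big)+C\,\frac{\lambda(L_K+\beta)}{\eta\,\Delta^2}.$$
*The matched error is at most twice the right-hand side.*

For spherical noise and an optimal codebook, take $\eta=\sqrt{\lambda L_K}/\Delta$, assumed at most one. Then
$$e_B(\lambda I)\le e(\mathcal C)\le e_B\big((1+\eta)^2\lambda I\big)+C\eta .$$
The price of having no labels is thus a relative change of order $\eta$ in the noise level and an additive error of the same order. The means may be affinely dependent, may form hierarchies, and may be surrounded by any number of nuisance dimensions.

The main step is the following property of optima, which needs no separation.

**Lemma 1 (Pointwise comparison with the true means).** *In the Gaussian model with $\Sigma_z\preceq\lambda I$, if $D(\mathcal C)\le D^*+\beta\lambda$, then*
$$\mathbb E\big(\|X-c(X)\|^2-\|X-m_Z\|^2\big)_+\le\lambda(CL_K+\beta).$$

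Without the positive part this is immediate. With it, the lemma rules out an optimum that loses on many observations in order to gain $\lambda\log K$ on others by fitting their noise. The reason is that noise can be fitted cheaply. Keeping a random fraction of order $1/\log K$ of the centres preserves their advantage over the true means up to $O(\lambda L_K)$, and the freed centres can be placed at the true means.

### 4.2 Whitening and the sharp threshold

**Corollary 1 (Affine-invariant form).** *In the Gaussian model with common covariance $\Sigma$ and distinct means, let $\mathcal C$ be optimal for the whitened features. Let $\Delta_T$ be the smallest distance between whitened means. For $\eta\in(0,1]$,*
$$e_B(\Sigma)\le e(\mathcal C)\le(1+\kappa_{\max})\,e_B\big((1+\eta)^2\Sigma_T\big)+\frac{CL_K}{\eta\Delta_T^2}.$$

Since $\Sigma\preceq\Sigma_T\preceq\Sigma/(1-\kappa_{\max})$, the two noise levels nearly agree when the label information is spread thinly over many directions. The next theorem places no condition on $\kappa_{\max}$. Put $a_K=\Phi^{-1}(1-1/K)\sim\sqrt{2\log K}$.

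**Theorem 2 (Whitened K-means is asymptotically minimax).** *In the Gaussian model with a common covariance, every optimal codebook for the whitened features satisfies*
$$1-\bar e(\mathcal C)\ge\Phi\big(\sqrt{K\kappa_{\min}}-a_K\big)-o(1)\qquad(K\to\infty),$$
*uniformly in the dimension, the means and the covariance. If $\kappa_{\min}=\kappa_{\max}$, the Bayes accuracy itself is $\Phi(\sqrt{K\kappa_{\min}}-a_K)+o(1)$.*

Given only $\kappa_{\min}$, a classifier that knows all the parameters can therefore guarantee asymptotically no more than whitened K-means does.

For raw features, let $\lambda=\lambda_{\max}(\Sigma)$ and let $v$ be the $(K-1)$th largest eigenvalue of $B$. The ratio $\lambda/v$ is the analogue of the spectral dose of Oban (2026), with between-subclass variance in the denominator.

**Corollary 2 (Crossover for many subclasses).** *In the Gaussian model with common covariance $\Sigma$, fix $\alpha\in(0,1)$, let $K\to\infty$, and let $\mathcal C$ be optimal for the raw features.*

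*(i) If $\lambda/v\le(1-\alpha)K/(2\log K)$, then $\bar e(\mathcal C)\to0$.*

*(ii) Suppose the means form a regular simplex, and $\Sigma$ equals $\lambda I$ on a $K$-dimensional subspace orthogonal to them. If $\lambda/v\ge(1+\alpha)K/(2\log K)$, then $e(\mathcal C)\to1$.*

### 4.3 A label-free certificate and rare subclasses

Now allow arbitrary weights and subclass laws. For a partition into $k$ cells of masses $p_i>0$, define the *impurity*
$$\delta(J)=k-\sum_{i,z}\frac{P(J=i,Z=z)^2}{p_iw_z}.$$
It vanishes exactly when every cell is a union of subclasses. If $k=K$ and both partitions are balanced, the population adjusted Rand index is $1-\delta(J)/(K-1)$.

**Proposition 1 (The whitened gain certifies purity).** *Let $X$ be whitened, and suppose every one-dimensional projection of every subclass is unimodal. Then every partition into $k$ cells satisfies*
$$\delta(J)\le\frac{k-1-G(J)}{1-c_0},\qquad c_0=\frac89 .$$
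*For Gaussian subclasses with arbitrary covariances one may take $c_0=2/\pi$. Neither constant can be lowered.*

The right-hand side uses neither the fine labels nor their number.

**Theorem 3 (Recovery of every subclass).** *Let $X$ be whitened, with $K$ log-concave subclasses of arbitrary weights and covariances. Suppose $1-\kappa_{\min}\le\varepsilon$, where $0<\varepsilon\le1/18$. Every partition into $K$ cells with $G(J)\ge G(Z)$, and in particular every K-means optimum, satisfies*
$$\delta(J)\le3K^2\exp\Big(-\frac1{C\sqrt\varepsilon}\Big).$$
*If $\delta(J)<1/2$, the cells can be numbered so that $P(J\ne z\mid Z=z)\le2\delta(J)$ for every $z$.*

## 5 Discussion

**Where the gap comes from.** For equally likely spherical Gaussian subclasses with $\Delta^2\gg\lambda L_K$, hard assignment and noise fitting cost only a vanishing change in noise level and error. With anisotropic noise the guarantee depends on the largest noise eigenvalue, and Corollary 2 shows that this dependence is real. The spectral explanation proposed for two subclasses thus extends to many.

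**Scope.** The recovery results concern population optima or near-optima. They give no efficient algorithm or sample bound. Theorems 1 and 2 assume Gaussian subclasses of equal weight. We do not know whether $L_K$ can be replaced by a constant, or whether the noise inflation in Theorem 1 can be removed. Proposition 1 rests on a shape assumption that unlabelled data cannot verify.

## 6 Conclusion

For many equally likely Gaussian subclasses, K-means can be compared with the Bayes rule without computing its optimum and without assuming that the Bayes error is small. Under a common covariance, whitening gives clustering the same asymptotic worst-case threshold as supervised decoding.

## Appendix A. Proofs

In Sections A.1–A.5 we rescale so that $\lambda=1$. Write $\gamma_x=\mathcal N(x,I)$ and $\gamma=\gamma_0$, and let $g\sim\gamma$ and $N_z\sim\mathcal N(0,\Sigma_z)$. The *score* of a centre $c$ for subclass $z$ at noise value $n$ is
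$$S_z(c,n)=\|n\|^2-\|m_z+n-c\|^2=2\langle c-m_z,n\rangle-\|c-m_z\|^2 .$$
The true mean $m_z$ scores zero. Put $M_z(\mathcal C)=\max_{c\in\mathcal C}S_z(c,N_z)$, with $\max\emptyset=-\infty$, and write $\operatorname{avg}_z=K^{-1}\sum_z$. Then
$$D(\mathcal C)=\operatorname{avg}_z\big(\operatorname{tr}\Sigma_z-\mathbb EM_z(\mathcal C)\big).\tag{1}$$

### A.1 Two Gaussian lemmas

We use two classical facts.

- **Isoperimetry** (Borell 1975). The open $u$-neighbourhood $A^u$ of a Borel set $A$ satisfies $\Phi^{-1}(\gamma(A^u))\ge\Phi^{-1}(\gamma(A))+u$.
- **Ehrhard's inequality** (Ehrhard 1983). If $H$ is convex and $N$ is a non-degenerate Gaussian vector, then $y\mapsto\Phi^{-1}(P(N+y\in H))$ is concave.

**Lemma A.1.** *If $A^u\subseteq A'$ and $\gamma_x(A')\le\Phi(-b)$ with $b\ge0$, then $\gamma_x(A)\le e^{-bu}\gamma_x(A')$.*

*Proof.* Write $\gamma_x(A')=\Phi(-b')$ with $b'\ge b$. Isoperimetry gives $\gamma_x(A)\le\Phi(-b'-u)$. Shifting the variable in the tail integral gives $\Phi(-b'-u)\le e^{-b'u}\Phi(-b')$. ■

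**Lemma A.2.** *Let $H$ be open and convex, and let $N\sim\mathcal N(0,\Sigma)$ with $(1-\kappa)I\preceq\Sigma\preceq I$ and $\kappa<1$. Then $P(N\notin H)\le(1+\kappa)(1-\gamma(H))$.*

*Proof.* We may assume that $H$ is neither empty nor $\mathbb R^d$. The function $\psi(y)=\Phi^{-1}(P(N+y\in H))$ is finite and concave. Isoperimetry gives $|\psi(y)-\psi(0)|\le\|\Sigma^{-1/2}y\|$, so a supergradient $w$ at zero satisfies $w^\top\Sigma w\le1$.

Put $\sigma=\sqrt{1-\kappa}$ and let $N'\sim\mathcal N(0,I-\Sigma)$. Then
$$\gamma(H)=\mathbb E\Phi(\psi(N'))\le\mathbb E\Phi\big(\psi(0)+\langle w,N'\rangle\big)=\Phi(\psi(0)/\omega),$$
where $\omega^2=1+w^\top(I-\Sigma)w\in[1,\sigma^{-2}]$. If $\psi(0)\ge0$, this gives $\gamma(H)\le P(N\in H)$. If $\psi(0)=-x<0$, then $\gamma(H)\le1/2$ and, with $\varphi=\Phi'$,
$$\gamma(H)-P(N\in H)\le\int_{\sigma x}^x\varphi\le(1-\sigma)\int_0^x\varphi\le\frac\kappa2\le\kappa(1-\gamma(H)).\qquad■$$

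### A.2 Thinning and Lemma 1

Put $h^2=2\log(16K)$, so that $\log h\le L_K$. For $r=\|c-m_z\|$, the Gaussian moment generating function gives
$$\mathbb Ee^{S_z(c,N_z)/2}\le1,\qquad \mathbb Ee^{S_z(c,N_z)/4}\le e^{-r^2/8}.$$
By the first bound and Jensen's inequality, any finite set $\mathcal A$ of centres satisfies
$$\mathbb EM_z(\mathcal A)_+\le2\log(1+|\mathcal A|).\tag{2}$$
By the second bound and $x_+\le2e^{x/4}$,
$$\mathbb EM_z\big(\{c\in\mathcal C:\|c-m_z\|>2h\}\big)_+\le2Ke^{-h^2/2}\le1.\tag{3}$$

**Lemma A.3 (Thinning).** *Form $\mathcal S$ by keeping each centre of a codebook $\mathcal C$ independently with probability $h^{-2}$, independently of the noise. Then for every $z$,*
$$\mathbb E\big[M_z(\mathcal C)_+-M_z(\mathcal S)_+\big]\le CL_K .$$

*Proof.* Write $N_z=\Sigma_z^{1/2}g$. Consider a shell $\mathcal R=\{c\in\mathcal C:r/2<\|c-m_z\|\le r\}$. For $c\in\mathcal R$ put
$$f_c=S_z(c,N_z)-M_z(\mathcal S\cap\mathcal R)_+ .$$

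First fix $\mathcal S$. Then $f_c$ is a $4r$-Lipschitz function of $g$, and
$$P(f_c>0)\le P(S_z(c,N_z)>0)\le\Phi(-r/4).$$
The open $t/(4r)$-neighbourhood of $\{f_c>t\}$ lies in $\{f_c>0\}$. Lemma A.1 therefore gives
$$P(f_c>t)\le e^{-t/16}P(f_c>0).$$
The radius $r$ has cancelled.

Next fix $g$ and list the centres of $\mathcal R$ by decreasing score. The $j$th can have $f_c>0$ only if none of the first $j$ is kept. The expected number of such centres is at most $\sum_{j\ge1}(1-h^{-2})^j\le h^2$. Averaging over both $g$ and $\mathcal S$,
$$P\Big(\max_{c\in\mathcal R}f_c>t\Big)\le h^2e^{-t/16}.$$

At most $h^2$ dyadic shells cover the distances in $(1/h,2h]$. A union bound and integration show that the maximum of $(f_c)_+$ over all these shells has mean at most $16(1+\log h^4)$. Centres within $1/h$ of $m_z$ contribute at most $(2/h)\sqrt{2\log(K+1)}\le2$ to the expectation. Centres beyond $2h$ contribute at most $1$, by (3). ■

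**Proof of Lemma 1.** The claim is $\operatorname{avg}_z\mathbb EM_z(\mathcal C)_-\le CL_K+\beta$, where $x_-=\max(-x,0)$. It suffices to find a codebook $\mathcal C'$ with
$$\operatorname{avg}_z\mathbb EM_z(\mathcal C')\ge\operatorname{avg}_z\mathbb EM_z(\mathcal C)_+-CL_K,\tag{4}$$
because (1) bounds the left side by $\operatorname{avg}_z\mathbb EM_z(\mathcal C)+\beta$.

Call $z$ *crowded* if at least $h^4$ centres of $\mathcal C$ lie within $2h$ of $m_z$. By (2) and (3), $\mathbb EM_z(\mathcal C)_+\le CL_K$ when $z$ is not crowded. By (2), $\mathbb EM_z(\mathcal C)_+\le h^2$ for every $z$.

If at most $4K/h^2$ subclasses are crowded, then $\operatorname{avg}_z\mathbb EM_z(\mathcal C)_+\le CL_K$. The set of true means has $M_z\ge0$ for all $z$, so it satisfies (4).

Otherwise, draw $\mathcal S$ as in Lemma A.3. Each of the following events fails with probability at most $1/4$:

- $|\mathcal S|\le4K/h^2$.
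- $\operatorname{avg}_z\mathbb E[M_z(\mathcal C)_+-M_z(\mathcal S)_+\mid\mathcal S]\le4CL_K$.
- Every crowded subclass has a centre of $\mathcal S$ within $2h$ of its mean.

For the first two, use Markov's inequality. The third fails with probability at most $K(1-h^{-2})^{h^4}\le Ke^{-h^2}$.

Fix an $\mathcal S$ with all three properties. Choose $|\mathcal S|$ crowded subclasses to omit, and let $\mathcal C'$ consist of $\mathcal S$ and the means of all other subclasses. Then $|\mathcal C'|\le K$. A retained subclass has $M_z(\mathcal C')\ge M_z(\mathcal S)_+$. An omitted subclass has a centre within $2h$, so
$$\mathbb EM_z(\mathcal C')\ge-4h^2\ge\mathbb EM_z(\mathcal S)_+-5h^2 .$$
The omissions lower the average by at most $20$, which proves (4). ■

### A.3 Distant centres rarely compete

Say that $z$ *owns* a centre $c$ if $\|c-m_z\|<\Delta/2$. Each centre has at most one owner. Put $t=\eta\Delta^2/256$ and define the open convex set
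$$H_z=\{n:S_z(c,n)<-t\text{ for every }c\in\mathcal C\text{ not owned by }z\}.$$
Let $V_z$ be the Voronoi cell of $m_z$ among the true means, and let
$$A_z=m_z+(V_z-m_z)/(1+\eta).$$
The nearest-mean rule is Bayes for spherical noise, so
$$\operatorname{avg}_zP(m_z+g\notin A_z)=e_B\big((1+\eta)^2I\big).\tag{5}$$

**Lemma A.4.** *For every codebook, $\operatorname{avg}_zP(m_z+g\in A_z,\ g\notin H_z)\le2e^{-t/2}$.*

*Proof.* The cell $V_z$ is convex and contains the ball of radius $\Delta/2$ about $m_z$. Hence it contains the neighbourhood of $A_z$ of radius $\eta\Delta/(2+2\eta)\ge\eta\Delta/4$.

Fix $z$ and a centre $c$ with $r=\|c-m_z\|\ge\Delta/2$. Write
$$S(x)=S_z(c,x-m_z)=r^2+2\langle c-m_z,x-c\rangle,$$
so that $d\gamma_{m_z}/d\gamma_c=e^{-S/2}$. Split $A_z\cap\{S\ge-t\}$ into $E_1$, where $S>r^2/2$, and $E_2$, where $S\le r^2/2$. For the first part,
$$\gamma_{m_z}(E_1)\le e^{-r^2/4}\gamma_c(V_z)\le e^{-t/2}\gamma_c(V_z).$$

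For the second part put $u=\eta\Delta/16\le r/8$. Since $S$ is $2r$-Lipschitz,
$$E_2^u\subseteq V_z\cap\{S\le3r^2/4\}.$$
The half-space on the right has $\gamma_c$-measure $\Phi(-r/8)\le\Phi(-\Delta/16)$. Lemma A.1 gives $\gamma_c(E_2)\le e^{-t}\gamma_c(V_z)$, and so
$$\gamma_{m_z}(E_2)\le e^{t/2}\gamma_c(E_2)\le e^{-t/2}\gamma_c(V_z).$$

For each $c$ we have $\sum_z\gamma_c(V_z)=1$. Sum the two bounds over $z$ and over the at most $K$ centres, and divide by $K$. ■

### A.4 Theorem 1 and Corollary 1

Label each owned centre by its owner. If $M_z(\mathcal C)\ge-t$ and $N_z\in H_z$, then the centre nearest to $m_z+N_z$ is owned by $z$. Lemma 1 and Markov's inequality give
$$\operatorname{avg}_zP(M_z(\mathcal C)<-t)\le(CL_K+\beta)/t.\tag{6}$$
Lemma A.2, equation (5) and Lemma A.4 give
$$\operatorname{avg}_zP(N_z\notin H_z)\le(1+\kappa)\Big[e_B\big((1+\eta)^2I\big)+2e^{-t/2}\Big].$$
Since $e^{-t/2}\le2/t$, the probability $e_0$ that $c(X)$ is not owned by $Z$ obeys the bound of Theorem 1, and $e(\mathcal C)\le e_0$.

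At most $Ke_0$ subclasses own no centre. There are at most $K$ centres, so at most $Ke_0$ subclasses own more than one. Matching each subclass that owns exactly one centre to that centre gives $\bar e(\mathcal C)\le2e_0$. This proves Theorem 1.

After whitening, the common covariance is $I-\Sigma_T^{-1/2}B\Sigma_T^{-1/2}$, which lies between $(1-\kappa_{\max})I$ and $I$. Theorem 1 and the affine invariance of the Bayes error give the upper bound of Corollary 1. The lower bound holds because a labelled codebook is a classifier. ■

### A.5 Theorem 2 and Corollary 2

Write $a=a_K$ and $s=\sqrt{Kv}$, where $v$ is the $(K-1)$th eigenvalue of $B$ in the coordinates being clustered. After whitening, $v=\kappa_{\min}$. Fix $\tau\in\mathbb R$ and $\theta>0$, suppose $s\ge a+\tau$, and take $\eta=a^{-3/2}$. All $o(1)$ terms below depend only on $K$, $\tau$ and $\theta$.

**Geometry of the means.** Whenever $\sum_z\alpha_z=0$, we have $\|\sum_z\alpha_zm_z\|\ge s\|\alpha\|$. In particular $\Delta^2\ge2s^2$, so $t\to\infty$ and $L_K/t\to0$.

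The same inequality shows that the distance $s_z$ from $m_z$ to the affine hull of the other means is at least $s$. Let $u_z$ be the unit vector along this altitude, pointing towards $m_z$. For $y\ne z$,
$$m_y-m_z=-s_zu_z+r_y,\qquad r_y\perp u_z.$$
Put $\xi=(1+\eta)\langle u_z,g\rangle$ and $W=(1+\eta)\max_y\langle r_y/\|r_y\|,g\rangle_+$, reading terms with $r_y=0$ as zero. Completing squares gives
$$S_z(m_y,(1+\eta)g)\le W^2+\xi^2-(s_z+\xi)^2 .$$
Since $K\Phi(-a-\theta/4)\le e^{-a\theta/4}$ and $\eta a\to0$, we have $W\le a+\theta/2$ with probability $1-o(1)$. Also $\xi$ is bounded in probability. Therefore
$$P\big(s_z+\xi\ge a+\theta,\ m_z+g\notin A_z\big)=o(1).\tag{7}$$

**Lower bound in Theorem 2.** By passing to subsequences along which $s-a$ converges in $[-\infty,\infty]$, it suffices to prove that $s\ge a+\tau$ implies matched accuracy at least $\Phi(\tau)-o(1)$.

In whitened coordinates write $g=N+N'$, where $N\sim\mathcal N(0,I-B)$ is the true noise and $N'\sim\mathcal N(0,B)$ is independent of it. The variable $\langle u_z,m_Z\rangle$ takes two values at distance $s_z$, one with probability $1/K$. Hence $u_z^\top Bu_z\le s_z^2/K$.

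If $s_z\le2a$, let $F_z=\{\langle u_z,N\rangle\ge2\theta-\tau\}$; in this case $\langle u_z,N'\rangle$ has variance $o(1)$. If $s_z>2a$, let $F_z$ be the whole space. In both cases,
$$P(F_z)\ge\Phi(\tau-2\theta)-o(1),\qquad P(F_z,\ s_z+\xi<a+\theta)=o(1).$$

Condition on $N\notin H_z$. Some centre not owned by $z$ then has score at least $-t$. By symmetry, adding $N'$ does not lower that score with probability at least $1/2$. Using (7),
$$P(F_z,\,N\notin H_z)\le2P(F_z,\,g\notin H_z)\le2P(m_z+g\in A_z,\,g\notin H_z)+o(1).$$
By Lemma A.4, the average of this over $z$ is $o(1)$.

Combine this with (6). For all but $o(K)$ subclasses $z$, the nearest centre is owned by $z$ with conditional probability at least $\Phi(\tau-2\theta)-o(1)>0$. Thus only $o(K)$ subclasses own no centre, and by counting only $o(K)$ own more than one. The matched accuracy is at least $\Phi(\tau-2\theta)-o(1)$, and $\theta$ was arbitrary.

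**Sharpness in Theorem 2.** If $\kappa_{\min}=\kappa_{\max}=\kappa$, the means form a regular simplex in the noise metric. The Bayes accuracy is
$$P\Big(s'+g_1>\max_{2\le j\le K}g_j\Big),\qquad s'=s/\sqrt{1-\kappa},$$
with independent standard normal $g_j$. The maximum minus $a$ tends to zero in probability, so this equals $\Phi(s'-a)+o(1)$ uniformly. If $s\le2a$, then $\kappa\le4a^2/K$ and $s'-s=o(1)$. If $s>2a$, both $\Phi(s-a)$ and $\Phi(s'-a)$ tend to one. ■

**Corollary 2(i).** The hypothesis gives $s\ge(1+\alpha/2)\sqrt{2\log K}$, so $s-a\to\infty$. By (5) and (7), $e_B((1+\eta)^2I)\to0$. Theorem 1 applies, with $1+\kappa\le2$ and $L_K/(\eta\Delta^2)\to0$. ■

**Corollary 2(ii).** Here $s^2\le2\log K/(1+\alpha)$ and $\|m_z\|\le s$. Let $\mu=\mathbb E\max_{j\le K}g_j$. Centres of norm $\mu$ on $K$ orthogonal nuisance axes lower the distortion from $\mathbb E\|X\|^2$ by $\mu^2$. An optimal partition $J$ therefore has
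$$G(J)\ge\mu^2=(2-o(1))\log K.$$

Fix $\theta\in(0,1)$. Call $(i,z)$ *heavy* if $P(Z=z\mid J=i)>\theta$. There are at most $K/\theta$ heavy pairs. If $b$ is their total probability, the majority-label accuracy is at most $b+\theta$. Split each cell into its heavy pairs and one remainder. This refinement cannot lower the gain.

The noise $N$ is independent of $Z$ and has covariance at most $I$. By Jensen's inequality applied to its moment generating function, every event $O$ satisfies
$$\|\mathbb E[N\mid O]\|^2\le2\log(1/P(O)).$$
If $O\subseteq\{Z=z\}$, the bound improves to $2\log(1/(KP(O)))$. By concavity of the logarithm, the probability-weighted sum of these squared noise means is at most $2\log(1/\theta)+1$ over the heavy pairs. Over the remainders it is at most $2(1-b)\log K+1$.

For the remainder $O_i$ of a cell of mass $p_i$,
$$P(O_i)\,\|\mathbb E[m_Z\mid O_i]\|^2\le s^2P(O_i)\max_zP(Z=z\mid O_i)\le s^2\theta p_i .$$
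Apply the triangle inequality in $L^2$ separately to the heavy pairs and to the remainders, and divide by $2\log K$:
$$1-o(1)\le\frac b{1+\alpha}+\big(\sqrt{1-b}+\sqrt\theta\big)^2+o(1).$$
Hence $b\alpha/(1+\alpha)\le3\sqrt\theta+o(1)$. Since $\theta$ was arbitrary, the accuracy tends to zero. ■

### A.6 Proposition 1 and Theorem 3

**Lemma A.5.** *If $U$ is a unimodal real variable with finite variance and $O$ is an event, then*
$$\operatorname{Cov}(U,\mathbf 1_O)^2\le c_0\operatorname{Var}(U)\operatorname{Var}(\mathbf 1_O)$$
*with $c_0=8/9$. For Gaussian $U$ this holds with $c_0=2/\pi$.*

*Proof.* The ratio $\operatorname{Cov}(U,\mathbf 1_O)^2/\operatorname{Var}(\mathbf 1_O)$ is the between-cell variance. It therefore suffices to show that any two centres $x_1\le x_2$ leave distortion at least $(1-c_0)\operatorname{Var}(U)$. For a Gaussian this is the classical optimality of the median split (Hartigan 1978).

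In general, let $o$ be the point of $[x_1,x_2]$ nearest to a mode. We claim that the distortion on $\{U>o\}$ is at least $\frac19\mathbb E[(U-o)^2;U>o]$. This is clear if $o=x_2$.

Otherwise the density is non-increasing on $(o,\infty)$, so there it is a mixture of uniform laws on intervals starting at $o$. Replacing $x_1$ by $o$ can only lower the distortion on this side. The uniform law on $(0,1)$, with one centre at zero and one free centre, has distortion at least
$$\frac13-\max_{0\le x\le1}\frac{(1-x)(1+x)^2}{4}=\frac1{27}.$$
This is one ninth of its second moment, which proves the claim. The side $\{U<o\}$ is symmetric, and $\mathbb E(U-o)^2\ge\operatorname{Var}(U)$. ■

**Proposition 1.** Work in $L^2(P)$. Let $Q$ be the orthogonal projection onto the complement of the affine functions of $X$. Define
$$\phi_i=\mathbf 1_{\{J=i\}}/\sqrt{p_i},\qquad f_i=\mathbb E[\phi_i\mid Z],\qquad b_i=\phi_i-f_i .$$
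Since $X$ is whitened, direct computation gives
$$\sum_i\|Q\phi_i\|^2=k-1-G(J),\qquad\sum_i\|b_i\|^2=\delta(J).\tag{8}$$
Within each subclass, Lemma A.5 shows that an affine function of $X$ explains at most a fraction $c_0$ of the variance of $\phi_i$. The same holds for $b_i$, which differs from $\phi_i$ by a constant there. Hence
$$\|Q\phi_i\|^2\ge(1-c_0)\|b_i\|^2,\qquad\|Qb_i\|^2\ge(1-c_0)\|b_i\|^2 .\tag{9}$$
Summing the first inequality proves the bound.

For sharpness, take $k=2$ and split along a coordinate that is independent of $Z$ and of the other coordinates. Then $\delta(J)=1$. A median split of a Gaussian coordinate has gain $2/\pi$. For the unimodal case, let the coordinate before standardisation be uniform on $(0,1)$ with probability $p$ and zero otherwise. Splitting at $1/3$ gives a whitened gain that tends to $8/9$ as $p\to0$. ■

**Theorem 3.** Write $\delta=\delta(J)$ and assume $\delta>0$. Let $\mathcal Z$ be the $K$-dimensional space of functions of $Z$. The overlap assumption says that $\|Qf\|^2\le\varepsilon\|f\|^2$ on $\mathcal Z$. The compression of $Q$ to $\mathcal Z$ has trace $K-1-G(Z)$.

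By Bessel's inequality, $\sum_if_i\otimes f_i\preceq I$ on $\mathcal Z$, and this operator has trace $K-\delta$. Therefore
$$\sum_i\|Qf_i\|^2\ge K-1-G(Z)-\varepsilon\delta .$$
Expand $Q\phi_i=Qf_i+Qb_i$ in (8), and use (9) and $G(J)\ge G(Z)$. This gives
$$\frac\delta{18}\le\Big(\frac19-\varepsilon\Big)\delta\le2\sum_i|\langle Qf_i,b_i\rangle|.\tag{10}$$

Put $q_{iz}=P(J=i\mid Z=z)$, $\pi_{iz}=P(Z=z\mid J=i)$ and $t_{iz}=q_{iz}(1-q_{iz})$. A standardised log-concave variable satisfies $P(|U|>x)\le e^{1-x}$ (Lovász and Vempala 2007). Integrating this tail bounds its covariance with an event of probability $q_{iz}$ by $Ct_{iz}\log(e/t_{iz})$ in absolute value.

On subclass $z$, the function $Qf_i$ is affine in $X$ and has variance at most $\varepsilon/w_z$. Hence
$$\sum_i|\langle Qf_i,b_i\rangle|\le C\sqrt\varepsilon\sum_{i,z}\sqrt{w_z/p_i}\;t_{iz}\log(e/t_{iz}).\tag{11}$$

Let $y_{iz}=t_{iz}\max(1,w_z/p_i)$, which is at most one. Since $\log x\le\sqrt x$, each summand in (11) is at most $2y_{iz}\log(e/y_{iz})$. To bound the total mass of the $y_{iz}$, note that $\sum_{i,z}t_{iz}w_z/p_i=\delta$ and
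$$K-\delta=\sum_{i,z}q_{iz}\pi_{iz}\le\frac12\sum_{i,z}q_{iz}^2+\frac K2 .$$
Thus $\sum_{i,z}t_{iz}=K-\sum_{i,z}q_{iz}^2\le2\delta$, and so $\delta\le\sum_{i,z}y_{iz}\le3\delta$.

Jensen's inequality over the $K^2$ pairs now turns (10) and (11) into
$$\delta\le C\sqrt\varepsilon\,\delta\log(eK^2/\delta),$$
which is the stated bound.

Finally, $\delta=\sum_z(1-\sum_iq_{iz}\pi_{iz})$ is a sum of non-negative terms. Each subclass $z$ therefore has a cell $i$ with $\pi_{iz}\ge1-\delta$. If $\delta<1/2$ these cells are distinct, and we number each by its subclass. Then $\pi_{iz}\le\delta$ for $i\ne z$, so
$$1-\delta\le q_{zz}+(1-q_{zz})\delta.$$
This gives $1-q_{zz}\le\delta/(1-\delta)\le2\delta$. ■
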